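\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Tight convergence rate to mixed strategy Nash equilibrium\\ for crowd navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that plans among pedestrians with a game-theoretic model has to stop its solver after finitely many iterations. The Bayesian Recursive Nash Equilibrium (BRNE) algorithm of Sun et al.\ comes with an asymptotic guarantee but no rate. The standard descent argument gives an $\epsilon$-Nash equilibrium in $O(1/\epsilon)$ iterations. In this paper, we prove that $C_L\,\epsilon^{-1/2}(\log\frac1\epsilon)^{\lfloor L^2/4\rfloor}$ iterations of the unmodified algorithm suffice, where $L$ bounds the total collision risk that one agent can face. The constant depends on $L$ alone. No convexity, smoothness, weak interaction or nondegeneracy is assumed, and the strategy space is arbitrary. We also prove that the exponent $1/2$ is exact for every $L>\pi$, and that the power of the logarithm cannot be lowered below $\lfloor L^2/(2\pi)\rfloor-2$. For large $L$, the worst-case iteration count is therefore $\epsilon^{-1/2}(\log\frac1\epsilon)^{\Theta(L^2)}$. Lastly, we show that $\Omega(1/\epsilon)$ iterations can be necessary once $L$ grows like $\log\frac1\epsilon$.
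\end{abstract}

\section{Introduction}

Pedestrians share the work of avoiding collisions, and a robot can plan better by anticipating this cooperation. \citet{sun} model it as a mixed strategy game. Each agent chooses a distribution over trajectories. It pays its expected collision risk plus the Kullback--Leibler (KL) divergence from a nominal distribution. Their algorithm, Bayesian Recursive Nash Equilibrium (BRNE), lets the agents take turns replacing their strategies by Bayesian posteriors.

The main theorem of \citet[Theorem~1]{sun} states that a potential function converges along the iterates to its value at a Nash equilibrium. It does not say how many iterations are needed before no agent can gain more than $\epsilon$ by deviating. A model predictive planner meets a new game at every replanning step, so the relevant answer is one that holds for all games at once.

Such a bound faces three difficulties. First, the potential is not convex, and its equilibria can be degenerate or form continua. Second, distributions over trajectories form an infinite-dimensional space. Third, the usual nonconvex analysis stops at $O(1/\epsilon)$. The gain from deviating behaves like a squared gradient norm, and in that measure the exponent one is tight for steepest descent on general smooth functions \citep{cgt}.

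In this work, we show that the exponent for BRNE is one half. Suppose that there are $N$ agents and that the risk function is symmetric with values in $[0,R]$, and put $L=(N-1)R$. We prove that all but
\[
C_L\,\epsilon^{-1/2}\big(\log\tfrac1\epsilon\big)^{\lfloor L^2/4\rfloor}
\]
iterates are $\epsilon$-Nash equilibria. We construct games that match the power of $\epsilon$ exactly, and match the power of the logarithm up to a factor tending to $\pi/2$. The proof of the upper bound rests on a property of the game. The values that the potential takes at approximate equilibria form a very small set, so a descent method cannot spend long at those values.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:update} describes the algorithm. Section~\ref{sec:rate} states the main theorem and the two results behind the upper bound. Section~\ref{sec:eval} presents the games that give the lower bounds. Section~\ref{sec:conclusion} concludes, and the appendix contains the remaining proofs.

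\section{Related work}\label{sec:related}

\subsection{Entropy-regularized potential games}

The equilibria of the BRNE game are logit quantal response equilibria \citep{mp} relative to the nominal strategies. For finite entropy-regularized potential games, \citet{ccc} show that a damped simultaneous update finds an $\epsilon$-equilibrium in $O(\epsilon^{-2})$ iterations, independently of the number of actions. They ask whether the dependence on $\epsilon$ can be tightened. For sequential updates, the standard sufficient decrease argument gives $O(1/\epsilon)$, as we recall in Theorem~\ref{thm:main}(c).

\subsubsection*{Limitations of sufficient decrease arguments}
These arguments divide the whole range of the potential by the progress of one iteration. They allow progress to be slow at every level of the potential, which we show cannot happen when $L$ is fixed.

\subsection{Coordinate ascent variational inference}

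BRNE is coordinate ascent variational inference for a pairwise Markov random field. \citet{bpy} prove contraction of this method under a generalized correlation condition. \citet{al} and \citet{lz} obtain rates for log-concave targets. \citet{ccp} prove Wasserstein contraction under smoothness assumptions, a transportation-information inequality at the fixed point, and a small interaction condition.

\subsubsection*{Limitations of contraction and convexity arguments}
These results give fast rates, but they are either local or force an essentially unique equilibrium. Navigation games often have several equilibria, since two agents can pass on either side of each other.

\subsection{Descent methods on analytic functions}

\citet{bhff} apply the {\L}ojasiewicz inequality to a proximal variant of mean field inference on finite spaces. \citet{cjs} prove an infinite-dimensional inequality of this kind, in the tradition of \citet{simon}, for McKean--Vlasov gradient flows. Closest to our rate, \citet{josz} bounds the length of gradient descent trajectories of a fixed definable function, and deduces an $o(1/k)$ rate for the smallest gradient norm among $k$ iterates.

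\subsubsection*{Limitations of finite length arguments}
A trajectory of finite length gives an iteration count of order $\epsilon^{-1/2}$, but with a constant that depends on the instance. Theorem~\ref{thm:main}(b) shows that no such constant is uniform over games once $L^2\ge6\pi$.

\section{Bayesian update with bounded risk}\label{sec:update}

\subsection{Notations and definitions}

There are $N\ge2$ agents. The strategy space $\mathcal S$ is any measurable space, for example a space of trajectories. A mixed strategy is a probability measure on $\mathcal S$, and a profile is a tuple $p=(p_1,\dots,p_N)$ of mixed strategies. We write $p_{/i}$ for the strategies of the agents other than $i$. We write $D(\cdot\Vert\cdot)$ for the KL divergence, $\|\cdot\|_1$ for the total variation norm (the $L^1$ norm of a density), and $\osc$ for the essential supremum minus the essential infimum. Pinsker's inequality reads $D(\mu\Vert\nu)\ge\frac12\|\mu-\nu\|_1^2$.

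\begin{definition}[Game and risk load]
A game in $\mathcal G(N,R)$ consists of a strategy space, nominal mixed strategies $p_1',\dots,p_N'$, and a symmetric measurable collision risk $r:\mathcal S\times\mathcal S\to[0,R]$, where $R>0$. Agent $i$ minimizes
\[
J_i(p)=\sum_{j\ne i}\E_{p_i,p_j}[r]+D(p_i\Vert p_i').
\]
The \emph{risk load} is $L=(N-1)R$.
\end{definition}

\begin{remark}
This is the game of \citet{sun}, whose proof uses the symmetry of $r$ implicitly. Boundedness is our only additional assumption. It holds for the logistic risk in their hardware demonstration, and Theorem~\ref{thm:main}(c) shows that no uniform $o(1/\epsilon)$ bound exists without a restriction on the size of $r$.
\end{remark}

\begin{definition}[Bayesian posterior strategy]
The expected risk and the posterior of agent $i$ at a profile $p$ are
\[
u_i[p](s)=\sum_{j\ne i}\int r(s,s')\,p_j(ds')\in[0,L],
\qquad
B_i(p)=\frac{e^{-u_i[p]}\,p_i'}{\int e^{-u_i[p]}\,dp_i'}.
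\]
\end{definition}

\subsection{Iterative Bayesian update}

We analyze the multi-agent algorithm of \citet{sun} without modification. It is restated as Algorithm~\ref{alg:brne}.

\begin{algorithm}[ht]
\caption{BRNE}\label{alg:brne}
\begin{algorithmic}[1]
\State $p^{[0]}\gets(p_1',\dots,p_N')$
\For{$k=1,2,\dots$}
\For{$i=1,\dots,N$}
\State $p_i^{[k]}\gets B_i\big(p_1^{[k]},\dots,p_{i-1}^{[k]},p_i^{[k-1]},\dots,p_N^{[k-1]}\big)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence rate to mixed strategy Nash equilibrium}\label{sec:rate}

\subsection{Preliminaries on approximate equilibria}

The potential of the game and its average over agents are
\[
F(p)=\sum_{i<j}\E_{p_i,p_j}[r]+\sum_iD(p_i\Vert p_i'),\qquad f=F/N.
\]
When $F(p)$ is finite, expanding the logarithm of the density of $B_i(p)$ gives
\begin{equation}\label{eq:gibbs}
J_i(p)-J_i(B_i(p),p_{/i})=F(p)-F(B_i(p),p_{/i})=D(p_i\Vert B_i(p)).
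\end{equation}
In particular, $B_i(p)$ is the best response of agent $i$ among all mixed strategies.

\begin{definition}[Nash gap]
The largest gain from a unilateral deviation is
\[
\Gap(p)=\max_iD(p_i\Vert B_i(p)).
\]
The profile $p$ is an \emph{$\epsilon$-Nash equilibrium} if $\Gap(p)\le\epsilon$.
\end{definition}

\begin{definition}[Worst-case iteration count]
We write $T(N,R,\epsilon)$ for the supremum, over games in $\mathcal G(N,R)$, of the number of indices $k\ge0$ with $\Gap(p^{[k]})>\epsilon$.
\end{definition}

\begin{definition}[Residual and step length]
The residual of a profile is
\[
\Res(p)=\max_i\osc\Big(\log\frac{dp_i}{dp_i'}+u_i[p]\Big).
\]
It is infinite unless each $p_i$ is equivalent to $p_i'$. We put $\|p-q\|=\frac1N\sum_i\|p_i-q_i\|_1$ and $\ell_k=\|p^{[k]}-p^{[k-1]}\|\le2$.
\end{definition}

\subsection{Worst-case iteration count for crowd navigation}

\begin{theorem}\label{thm:main}
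Let $N\ge2$, $R>0$ and $L=(N-1)R$.
\begin{enumerate}
\item[(a)] There is a constant $C_L$, depending only on $L$, such that for $0<\epsilon\le1/e$,
\[
T(N,R,\epsilon)\le C_L\,\epsilon^{-1/2}\big(\log\tfrac1\epsilon\big)^{\lfloor L^2/4\rfloor}.
\]
\item[(b)] If $L>\pi$, then $T(N,R,\epsilon)\ge c\,\epsilon^{-1/2}$ for all small $\epsilon$. If $L^2\ge6\pi$, then for every $\gamma>0$ and all small $\epsilon$,
\[
T(N,R,\epsilon)\ge c\,\epsilon^{-1/2}\big(\log\tfrac1\epsilon\big)^{\lfloor L^2/(2\pi)\rfloor-2-\gamma}.
\]
Here $c>0$ and the threshold on $\epsilon$ depend only on $N$, $R$ and $\gamma$.
\item[(c)] We always have $T(N,R,\epsilon)\le1+L^3/(2\epsilon)$. There are absolute constants $R_0,\epsilon_0,c>0$ such that for $R\ge R_0$ and $0<\epsilon\le\epsilon_0$,
\[
T(N,R,\epsilon)\ge c\min\big\{\epsilon^{-1},\,2^{cL}\epsilon^{-1/2}\big\}.
\]
\end{enumerate}
The lower bounds also hold for the worst-case first index $k$ with $\Gap(p^{[k]})\le\epsilon$.
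\end{theorem}

\begin{proof}
See the appendix. Part (a) combines the next two theorems, and the lower bounds come from Section~\ref{sec:eval}.
\end{proof}

\begin{theorem}\label{thm:step}
Every profile with finite residual satisfies $\Gap(p)\le\Res(p)^2/8$. For $k\ge1$,
\[
\Res(p^{[k]})\le2L\ell_k,\qquad f(p^{[k-1]})-f(p^{[k]})\ge\ell_k^2/2 .
\]
\end{theorem}

\begin{proof}
Let $g=\log(dp_i/dB_i(p))$. Hoeffding's lemma gives
\[
0=\log\E_{p_i}e^{-g}\le-\E_{p_i}g+(\osc g)^2/8,
\]
which is the first claim. Since $|r-R/2|\le R/2$, any two profiles satisfy
\begin{equation}\label{eq:lip}
\osc\big(u_i[p]-u_i[q]\big)\le NR\,\|p-q\|\le2L\,\|p-q\|.
\end{equation}
The strategy $p_i^{[k]}$ is the posterior at a profile within distance $\ell_k$ of $p^{[k]}$, so \eqref{eq:lip} gives the second claim. Summing \eqref{eq:gibbs} over one iteration gives
\begin{equation}\label{eq:descent}
F(p^{[k-1]})-F(p^{[k]})=\sum_iD\big(p_i^{[k-1]}\Vert p_i^{[k]}\big).
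\end{equation}
By the Pinsker and Cauchy--Schwarz inequalities, this is at least $N\ell_k^2/2$.
\end{proof}

These estimates are standard. The improvement comes from the following theorem, which does not involve the algorithm.

\begin{theorem}\label{thm:values}
For every game in $\mathcal G(N,R)$ and every $\delta>0$, the set
\[
V(\delta)=\{f(p):\Res(p)\le\delta\}
\]
can be covered by at most $C\big(\log(e+1/\delta)\big)^{\lfloor L^2/4\rfloor}$ intervals of length $2\delta$, where $C$ depends only on $L$.
\end{theorem}

\begin{proof}
The proof is given in the appendix.
\end{proof}

A step of length about $\delta$ lowers the potential by at least a multiple of $\delta^2$. By Theorem~\ref{thm:values}, it can end only in a set of values whose total length is about $\delta$, up to logarithms. Hence there are roughly $1/\delta$ such steps at most, where the standard argument allows $1/\delta^2$.

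\begin{remark}
The asymptotic statement of \citet{sun} also follows for these games. By Theorem~\ref{thm:step}, $\Res(p^{[k]})\to0$. Theorem~\ref{thm:cover} in the appendix and a diagonal argument give a subsequence whose log-densities converge in $L^\infty$. Its limit $p^*$ has residual zero, so it is a Nash equilibrium, and $F(p^{[k]})$ decreases to $F(p^*)$.
\end{remark}

\begin{remark}
Reweighting a fixed set of trajectory samples, as in the importance sampling implementation of BRNE, is Algorithm~\ref{alg:brne} with empirical nominal strategies. Theorem~\ref{thm:main}(a) applies to the sampled game with the same constant for every sample size, planning horizon and configuration of pedestrians.
\end{remark}

\subsection{Connections to quantitative Sard theorems}

Theorem~\ref{thm:values} is an infinite-dimensional quantitative Sard theorem. The finite-dimensional theory is due to \citet{yomdin}. \citet{donaldson} combined it with Taylor polynomials of logarithmic degree for holomorphic functions. \citet{dk} obtained explicit bounds for polynomials from the lengths of ridge and valley lines, and our proof of Theorem~\ref{thm:sard} is a variant of their method. The passage to finite dimensions is a Lyapunov--Schmidt reduction, as in \citet{simon}. What we add is that this reduction can be made uniformly over all games with risk load $L$, with a bounded number of charts of dimension at most $L^2/4$.

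\section{Worst-case evaluation}\label{sec:eval}

\subsection{Overview of the constructions}

We evaluate BRNE analytically on two families of games. In each, monotonicity of the potential confines the iterates to a long valley with a small slope. A symmetry shows that the Nash gap stays above $\epsilon$ along the valley, and \eqref{eq:descent} shows that crossing it takes many iterations. Both valleys are modeled on Nesterov's Chebyshev--Rosenbrock function, as analyzed by \citet{jarre}.

It is convenient to give each agent its own strategy space and to choose the starting profile freely. The following theorem converts such a description into a game in $\mathcal G(N,R)$.

\begin{theorem}\label{thm:gauge}
Let agent $i$ have strategy space $\mathcal S_i$, reference probability measure $\sigma_i$, and objective $\sum_{j\ne i}\E_{p_i,p_j}[c_{ij}]+D(p_i\Vert\sigma_i)$. Assume that $c_{ij}(s,s')=c_{ji}(s',s)$ and $|c_{ij}|\le\alpha$. Let $q$ be a profile with $|\log(dq_i/d\sigma_i)|\le\alpha'$. If $\alpha+2\alpha'\le R/2$, then the sequential best response iterates started at $q$ are the BRNE iterates of a game in $\mathcal G(N,R)$, with the same Nash gaps.
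\end{theorem}

\begin{proof}
Let $\mathcal S$ be the disjoint union of the $\mathcal S_i$, and put $p_i'=q_i$ and $a_i=\log(dq_i/d\sigma_i)$. Set $r=0$ on each $\mathcal S_i\times\mathcal S_i$. For $i\ne j$, set
\[
r(s,s')=\frac R2+c_{ij}(s,s')+\frac{a_i(s)+a_j(s')}{N-1}\quad\text{on }\mathcal S_i\times\mathcal S_j .
\]
Then $r$ is symmetric with values in $[0,R]$. The measure $e^{-u_i[p]}q_i$ is proportional to $\exp(-\sum_{j\ne i}\int c_{ij}\,dp_j)\,\sigma_i$. The two games therefore have the same best responses and the same gaps.
\end{proof}

\subsection{Evaluation at fixed risk load}\label{sec:sphere}

\subsubsection*{Game design}
Let $d\ge2$, let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $\lambda_d$ be the mean absolute value of one coordinate under $\sigma$. Agent $i$ chooses a point $x_i$ of the sphere, with reference measure $\sigma$. Agent~2 also chooses a point $z\in\mathbb R^d$ with $|z|\le\kappa$, and its reference measure is $\sigma\otimes\omega$. The pair costs are
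\[
c_{ij}=-\beta\sign\langle x_i,x_j\rangle-\mathbf 1_{\{i,j\}=\{1,2\}}\langle z,x_1\rangle,
\qquad\beta=\frac1{(N-1)\lambda_d}.
\]
The radius $\kappa$, the measure $\omega$ and the starting profile are chosen in the proof.

\subsubsection*{Rationale of the design}
At this value of $\beta$, the uniform profile is on the edge of stability. When $\omega$ is rotation invariant, the variable $z$ destabilizes it and creates a continuum of equilibria. A small change of $\omega$ then adds a prescribed landscape to the potential. On the scale that matters for accuracy $\epsilon$, this landscape can oscillate almost $\log\frac1\epsilon$ times in each direction.

\subsubsection*{Results}
\begin{theorem}\label{thm:sphere}
Suppose that $L\lambda_d>2$, and let $\gamma>0$. There is $c=c(N,R,d,\gamma)>0$ such that, for all small $\epsilon$, some game in $\mathcal G(N,R)$ satisfies
\[
\Gap(p^{[k]})>\epsilon\quad\text{for all }0\le k<c\,\epsilon^{-1/2}\big(\log\tfrac1\epsilon\big)^{(d-2)/(1+4\gamma)}.
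\]
\end{theorem}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\subsection{Evaluation at growing risk load}\label{sec:chain}

\subsubsection*{Game design}
There are angles $\theta_0,\dots,\theta_n$, each with the uniform reference measure $\sigma$ on the circle. Angle $l$ belongs to agent $1+(l\bmod N)$, so consecutive angles have different owners. An agent with no angle has a single pure strategy. The owners of $\theta_l$ and $\theta_{l+1}$ share the cost
\[
\beta\,[1-\cos(\theta_{l+1}-2\theta_l)],\qquad\beta=10^6 .
\]
The owners of $\theta_0$ and $\theta_1$ also share the cost $-\tau\sin\theta_1$, where $0<\tau\le10^{-4}$.

\subsubsection*{Rationale of the design}
The angles behave like a train of gears. The small extra cost turns $\theta_1$, and this requires $\theta_n$ to turn $2^{n-1}$ times as far.

\subsubsection*{Results}
\begin{theorem}\label{thm:chain}
There are absolute constants $R_0,c>0$ with the following property. If $1\le n\le N\lfloor R/R_0\rfloor-1$ and $0<\tau\le10^{-4}$, then some game in $\mathcal G(N,R)$ satisfies
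\[
\Gap(p^{[k]})\ge c\,\tau^24^{-n}\quad\text{for all }0\le k<c\,4^n/\tau .
\]
\end{theorem}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have replaced the asymptotic guarantee for BRNE by a bound on the number of iterations that depends only on the accuracy and the risk load. For every fixed load above $\pi$, the worst-case count is $\epsilon^{-1/2}$ up to logarithmic factors. For large loads, the power of the logarithm is of order $L^2$. When the load grows, no bound of the form $\mathrm{poly}(L)\,\epsilon^{-\alpha}$ with $\alpha<1$ is possible.

The results have several limitations. The constant $C_L$ is large, and we do not propose it as a practical iteration budget. The guarantee concerns the Nash gap, and not the distance to a particular equilibrium. The hard games use abstract risk functions, so risks that depend only on planar distance may admit better bounds. Two questions remain open. One is the leading constant in the power of the logarithm, which lies between $1/(2\pi)$ and $1/4$. The other is the smallest load at which the exponent $1/2$ is attained.

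\section*{Appendix A: Proofs}

The proof of Theorem~\ref{thm:values} needs two preliminary results. The first bounds the near-critical values of a polynomial. The second splits the approximate equilibria of a game into a bounded number of small classes.

\begin{theorem}\label{thm:sard}
Let $d,n\ge1$, and let $Q$ be a real polynomial of degree at most $n$ on $\mathbb R^d$. The set
\[
Y=\{t\in\mathbb R:\ \text{some }x\text{ has }|x|\le1,\ |\nabla Q(x)|\le1,\ |Q(x)-t|\le1\}
\]
has Lebesgue measure at most $12(d+1)(2n)^d$.
\end{theorem}

\begin{proof}
Define $\Psi:\mathbb R^{d+1}\to\mathbb R^d$ by
\[
\Psi(x,\lambda)=x+\tfrac12\nabla\big(|\nabla Q|^2\big)(x)+\lambda\nabla Q(x).
\]
Its components have degree at most $2n$. By Sard's theorem, it has a regular value $a$ with $|a|\le1$. Then $\Gamma=\Psi^{-1}(a)$ is a smooth curve. Let $\Gamma'$ be the part of $\Gamma$ on which $|x-a|^2+|\nabla Q(x)|^2+\lambda^2\le6$.

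For $t\in Y$, let $x$ minimize $|x-a|^2+|\nabla Q(x)|^2+(Q(x)-t)^2$ over $\mathbb R^d$. The minimum exists and is at most $4+1+1=6$. With $\lambda=Q(x)-t$, stationarity says that $\Psi(x,\lambda)=a$. Thus $Y$ lies in the image of $\Gamma'$ under $(x,\lambda)\mapsto Q(x)-\lambda$, and
\[
|Y|\le\int_{\Gamma'}|d(Q-\lambda)|\le\sqrt6\sum_{y\in\{x_1,\dots,x_d,\lambda\}}\int_{\Gamma'}|dy| .
\]
Fix a coordinate $y$. Almost every $c\in\mathbb R$ is a regular value of $y|_\Gamma$. For such $c$, the points of $\Gamma\cap\{y=c\}$ are nondegenerate solutions of $d$ polynomial equations in $d$ unknowns. B\'ezout's theorem bounds their number by $(2n)^d$. On $\Gamma'$, the coordinate $y$ stays in an interval of length $2\sqrt6$. The area formula gives $\int_{\Gamma'}|dy|\le2\sqrt6\,(2n)^d$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $0<\eta\le1$. The profiles with $\Res\le\eta$ can be divided into at most $C(L,\eta)$ classes such that any $p,q$ in the same class satisfy
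\[
\max_i\big\|\log(dp_i/dq_i)\big\|_\infty\le(2+4L)\eta .
\]
\end{theorem}

\begin{proof}
Let $\mu=\frac1N\sum_i\delta_i\otimes p_i'$, a probability measure on $\{1,\dots,N\}\times\mathcal S$. The densities $dp_i/dp_i'$ of a profile with $\Res\le1$ form one function on this space, bounded by $e^{L+1}$. The map from this function to $u[p]=(u_i[p])_i$ is an integral operator on $L^2(\mu)$ with kernel $N\mathbf 1_{i\ne j}\,r(s,s')$. Its Hilbert--Schmidt norm is at most $NR\le2L$.

For any $\zeta>0$, this operator is within $\zeta$, in operator norm, of an operator with rank at most $4L^2/\zeta^2$ and norm at most $2L$. Taking $\zeta$ small and covering a finite-dimensional ball, we obtain at most $C(L,\eta)$ classes within which
\[
\|u[p]-u[q]\|_{L^2(\mu)}\le\eta e^{-L}/2 .
\]

Let $p$ and $q$ lie in one class. The normalizing constants of the posteriors are at least $e^{-L}$, so
\[
\frac1N\sum_i\|B_i(p)-B_i(q)\|_1\le2e^L\|u[p]-u[q]\|_{L^1(\mu)}\le\eta .
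\]
Theorem~\ref{thm:step} and Pinsker's inequality give $\|p_i-B_i(p)\|_1\le\eta/2$, and likewise for $q$. Hence $\|p-q\|\le2\eta$. By \eqref{eq:lip} and the two residual bounds, $\osc\log(dp_i/dq_i)\le2\eta+4L\eta$. Since $p_i$ and $q_i$ are probability measures, zero lies between the essential infimum and supremum of this function. The claim follows.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:values}}

\begin{proof}
All constants in this proof depend only on $L$. A number $\eta=\eta(L)\in(0,1]$ is fixed in Step~3. Since $V(\delta)\subset[0,3L/2+\delta]$, the claim is immediate for $\delta>\eta$. Let $\delta\le\eta$. It suffices to treat one class from Theorem~\ref{thm:cover}. Fix a profile $q$ in that class.

\emph{Step 1: Coordinates.}
Let $\mathcal H$ be the Hilbert space of tuples $x=(x_i)$ with $x_i\in L^2(q_i)$ and $\E_{q_i}x_i=0$. Its inner product is $\langle x,y\rangle=\frac1N\sum_i\E_{q_i}[x_iy_i]$, with norm $\|\cdot\|_2$. Put $\|x\|_\infty=\max_i\|x_i\|_\infty$, and let $\Pi$ subtract from each component its $q_i$-mean. Define
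\[
(Kx)_i=\Pi\sum_{j\ne i}\int r(\cdot,s)\,x_j(s)\,q_j(ds),
\qquad
g_i=\Pi\Big(\log\frac{dq_i}{dp_i'}+u_i[q]\Big).
\]
The operator $K$ is self-adjoint, its diagonal blocks vanish, and it is unchanged when $r$ is replaced by $r-R/2$. Therefore
\begin{equation}\label{eq:K}
\|Kx\|_\infty\le2L\|x\|_2,\qquad\|K\|_{\rm HS}^2\le N(N-1)R^2/4,\qquad\|g\|_\infty\le\eta .
\end{equation}
For $\|x\|_\infty\le1/2$, let $p_i=(1+x_i)q_i$. Then $f(p)-f(q)$ equals
\begin{equation}\label{eq:fhat}
\hat f(x)=\langle g,x\rangle+\tfrac12\langle x,Kx\rangle+\frac1N\sum_i\E_{q_i}\big[(1+x_i)\log(1+x_i)\big].
\end{equation}
The derivative of $\hat f$ in a bounded direction $x'$ is $\langle G(x),x'\rangle$, where
\[
G(x)=g+Kx+\Pi\log(1+x).
\]
The $i$th component of $G(x)$ is $\Pi(\log(dp_i/dp_i')+u_i[p])$, so $\|G(x)\|_\infty\le\Res(p)$.

\emph{Step 2: There are at most $L^2/4$ degenerate directions.}
Choose $\vartheta\in[1/2,1)$ with $L^2/(4\vartheta^2)<\lfloor L^2/4\rfloor+1$. Let $E$ be the span of the eigenvectors of $K$ with eigenvalues at most $-\vartheta$. Let $P$ be the orthogonal projection onto $E$, with blocks $P_{ij}$, and let $d=\dim E$.

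Suppose that $d\ge1$. Each $P_{ii}$ is positive semidefinite with rank at most $d$, and $\sum_i\tr P_{ii}=d$. Thus
\[
\sum_i\|P_{ii}\|_{\rm HS}^2\ge\frac1d\sum_i(\tr P_{ii})^2\ge\frac dN .
\]
Since $\|P\|_{\rm HS}^2=d$ and $K$ has zero diagonal blocks,
\[
\vartheta d\le-\tr(KP)\le\|K\|_{\rm HS}\sqrt{d-d/N}\le\frac L2\sqrt d .
\]
It follows that $d\le\lfloor L^2/4\rfloor$. The inverse of $K|_E$ has norm at most $2$, so \eqref{eq:K} also gives $\|y\|_\infty\le4L\|y\|_2$ for $y\in E$.

\emph{Step 3: Solving for the other directions.}
We complexify all spaces. The preceding norm bounds remain valid, and in \eqref{eq:fhat} we extend the inner product bilinearly. Let $A=I+K(I-P)$. Its spectrum lies in $[1-\vartheta,\infty)$. The identity $A^{-1}=I-K(I-P)A^{-1}$ and \eqref{eq:K} give
\[
\|A^{-1}x\|_\infty\le a\|x\|_\infty,\qquad a=1+\frac{2L}{1-\vartheta}.
\]
With $\psi(x)=\Pi(\log(1+x)-x)$, we have
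\begin{equation}\label{eq:G}
G(x)=g+Ax+\psi(x)+KPx .
\end{equation}
Put $\rho=1/(8a)$. On the ball $\|x\|_\infty\le\rho$, the map $\psi$ is $4\rho$-Lipschitz, and $\psi(0)=0$. For $\|w\|_\infty<\rho/(2a)$, the map $x\mapsto A^{-1}(w-\psi(x))$ therefore sends this ball into itself and contracts it by the factor $1/2$.

The fixed point $\xi(w)$ is the unique solution of $Ax+\psi(x)=w$ in the ball. The map $\xi$ is $2a$-Lipschitz and is real for real $w$. It is holomorphic, being a uniform limit of holomorphic Picard iterates.

Put $b=\rho/(32aL)$. Fix $\eta$ so small that
\[
\eta\le\frac\rho{8a},\qquad e^{(2+4L)\eta}-1\le\min\Big\{\rho,\frac b{2L}\Big\}.
\]
For $y$ in the complexification of $E$ with $\|y\|_2<2b$, we have $\|y\|_\infty<\rho/(4a)$. On this ball, the function
\[
h(y)=\hat f\big(\xi(y-g)\big)
\]
is thus holomorphic, real at real points, and bounded by a constant.

\emph{Step 4: Reduction to $h$.}
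Let $p$ belong to the class, with $\Res(p)\le\delta$. Put $x_i=dp_i/dq_i-1$ and $y=-KPx\in E$. Theorem~\ref{thm:cover} and the choice of $\eta$ give $\|x\|_\infty\le\rho$ and $\|y\|_2\le b$. By \eqref{eq:G}, $x=\xi(y-g+G(x))$. Hence $\bar x=\xi(y-g)$ satisfies $\|\bar x-x\|_\infty\le2a\delta$.

On the ball of radius $\rho$, the map $G$ is bounded and Lipschitz in $\|\cdot\|_\infty$, so $\|G(\bar x)\|_\infty\le C\delta$. The map $y\mapsto\xi(y-g)$ is $8aL$-Lipschitz from $\|\cdot\|_2$ to $\|\cdot\|_\infty$. The mean value theorem and the chain rule now give
\begin{equation}\label{eq:near}
|f(p)-f(q)-h(y)|\le C\delta,\qquad\|\nabla h(y)\|_2\le C\delta .
\end{equation}
If $d=0$, the first inequality already proves the claim.

\emph{Step 5: Reduction to a polynomial.}
Let $d\ge1$. Cauchy's estimate on complex lines through the origin bounds the homogeneous Taylor term of $h$ of degree $j$ by $C(\|y\|_2/(2b))^j$. The Taylor polynomial $h_n$ of degree $n$ therefore satisfies $|h-h_n|\le C(3/4)^n$ for $\|y\|_2\le3b/2$. A second Cauchy estimate gives $\|\nabla h-\nabla h_n\|_2\le C(3/4)^n$ for $\|y\|_2\le b$. So \eqref{eq:near} holds with $h_n$ in place of $h$ for some $1\le n\le C\log(e+1/\delta)$.

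Apply Theorem~\ref{thm:sard} to $Q(y)=h_n(by)/(C_1\delta)$, where $C_1$ is a large constant. Every number within $\delta$ of one of the values $f(p)$ from Step~4 lies in $f(q)+C_1\delta Y$. This set has measure at most $C\delta n^d$. A $\delta$-separated set of these values thus has at most $Cn^d$ points. The intervals of radius $\delta$ around a maximal such set form the required cover.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:sphere}}

We use two classical results.

The first concerns the operator $H\varphi(x)=\int\sign\langle x,x'\rangle\,\varphi(x')\,\sigma(dx')$ on $L^2(\sigma)$. It vanishes on spherical harmonics of even degree. By the Funk--Hecke formula \citep[Section~3.4]{groemer}, it multiplies harmonics of degree $2j+1$ by
\begin{equation}\label{eq:funk}
(-1)^j\lambda_d\prod_{l=1}^j\frac{2l-1}{d+2l-1}.
\end{equation}
The eigenvalue in degree one is $\lambda_d$, and all the others have modulus at most $\lambda_d/3$.

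The second is Jackson's theorem with simultaneous approximation of derivatives \citep{bbl}. Let $j\ge1$, and let $\varphi\in C^j(\mathbb R^d)$ be supported in a fixed cube. For each $M\ge1$, there is a polynomial $Q$ of total degree at most $M$ such that, on that cube,
\begin{equation}\label{eq:jackson}
\|\varphi-Q\|_{C^1}\le C_jM^{1-j}\|\varphi\|_{C^j}.
\end{equation}

For a measure $\omega$, put $Z_\omega(m)=\int e^{\langle z,m\rangle}\omega(dz)$. Let $\omega_0$ and $\omega_1$ be the uniform probability measures on the centered balls of radii $\kappa$ and $\kappa/2$. Write $Z_0=Z_{\omega_0}$ and $Z_1=Z_{\omega_1}$. The next theorem shows how to add a prescribed landscape to the potential.

\begin{theorem}\label{thm:program}
Fix $\kappa,\gamma>0$. Let $W_n$ be smooth functions on $\mathbb R^d$ with $\|W_n\|_{C^j}\le C_jn^j$ for all $j\ge0$. For all large $n$ and all $0<\tau\le\exp(-n^{1+3\gamma})$, there is a probability measure $\omega$ on $\{|z|\le\kappa\}$ such that, on the unit ball,
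\[
-\log Z_\omega=-\log Z_0+\tau\widetilde W+\mathrm{const},\qquad\|\widetilde W-W_n\|_{C^1}\le Cn^{-d}.
\]
The constant $C$ does not depend on $n$ or $\tau$.
\end{theorem}

\begin{proof}
Let $M=\lceil n^{1+\gamma}\rceil$ and $h=\kappa/(2M)$. Change variables by $t_l=(e^{hm_l}-1)/h$. For large $n$, this sends $[-1,1]^d$ into $[-2,2]^d$ with bounded derivative. Its inverse $m(t)$ is defined on $[-3,3]^d$, with derivatives of each order bounded uniformly in $n$.

Multiply $(W_nZ_0/Z_1)(m(t))$ by a fixed cutoff that equals one on $[-2,2]^d$ and is supported in $(-3,3)^d$. Apply \eqref{eq:jackson} with $j$ so large that $M^{1-j}n^j\le n^{-d}$. This gives a polynomial $Q$ of degree at most $M$ such that, on the unit ball,
\[
\|Q(t(\cdot))-W_nZ_0/Z_1\|_{C^1}\le Cn^{-d}.
\]

The polynomial $Q$ is bounded by a constant on $[-1,1]^d$. Expanding it in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^M$. Expanding the powers of $t_l$ then gives $Q(t(m))=Z_\chi(m)$ for a finitely supported signed measure $\chi$. The support lies in $\{|z|\le hM=\kappa/2\}$, and for large $n$,
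\[
\|\chi\|_1\le C^M(2/h)^M\le\exp(n^{1+2\gamma}).
\]
We have $|\chi*\omega_1|\le2^d\|\chi\|_1\,\omega_0$. Hence $\omega_0-\tau\,\chi*\omega_1\ge\omega_0/2$ for large $n$. Let $\omega$ be the normalization of this measure. The stated identity holds with
\[
\widetilde W=-\tau^{-1}\log\big(1-\tau Z_\chi Z_1/Z_0\big),
\]
and $\|\widetilde W-W_n\|_{C^1}\le Cn^{-d}+C\tau n\le Cn^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
We use the game of Section~\ref{sec:sphere}. The assumption $L\lambda_d>2$ says that $\beta<R/2$. Constants may depend on $N,R,d,\gamma$, but not on $n,\tau,\epsilon$. In this proof, $p_i$ denotes the density of $x_i$ with respect to $\sigma$, and $m_i=\int x\,p_i\,d\sigma$. We abbreviate $m_1$ to $m$. Put
\[
F_c(p)=\sum_iD(p_i\Vert\sigma)-\beta\sum_{i<j}\langle p_i,Hp_j\rangle_{L^2(\sigma)},
\qquad
U=\{p:\max_i\|p_i-1\|_\infty\le\rho\}.
\]

\emph{Step 1: Quartic stability of the uniform profile.}
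We claim that, for small $\rho$,
\begin{equation}\label{eq:quartic}
F_c(p)\ge c\sum_i\|p_i-1\|_2^4\qquad\text{for }p\in U .
\end{equation}
The component of $p_i$ in degree one is $d\langle m_i,x\rangle$, whose squared norm is $d|m_i|^2$. Let $o_i$ be the component of $p_i$ in odd degrees at least three. By \eqref{eq:funk},
\begin{equation}\label{eq:split}
F_c(p)\ge\sum_i\Big(D(p_i\Vert\sigma)-\frac d2|m_i|^2-\frac16\|o_i\|_2^2\Big).
\end{equation}
Let $\nu_i=\exp(d\langle m_i,x\rangle-\Lambda_i)$, where $\Lambda_i$ normalizes the density. The second and fourth moments of a coordinate under $\sigma$ are $1/d$ and $3/(d(d+2))$, so
\[
\Lambda_i=\frac d2|m_i|^2-\frac{d^2}{4(d+2)}|m_i|^4+O(|m_i|^6).
\]
Since $|m_i|\le\rho$, both $p_i$ and $\nu_i$ are at most $5/4$ for small $\rho$. Strong convexity of $t\log t$ on $(0,5/4]$ gives
\[
D(p_i\Vert\sigma)=D(p_i\Vert\nu_i)+d|m_i|^2-\Lambda_i\ge\tfrac25\|p_i-\nu_i\|_2^2+d|m_i|^2-\Lambda_i .
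\]
The density $\nu_i$ is uniformly within $O(|m_i|^3)$ of a quadratic polynomial. Thus $\|o_i\|_2^2\le2\|p_i-\nu_i\|_2^2+C|m_i|^6$. The $i$th term of \eqref{eq:split} is therefore at least $\frac1{15}\|p_i-\nu_i\|_2^2+c|m_i|^4$. Since $\|\nu_i-1\|_2\le C|m_i|$, this proves \eqref{eq:quartic}. Fix such a $\rho\le1/4$ that also satisfies $\beta+9\rho\le R/2$.

\emph{Step 2: An invariant set and the starting profile.}
Every posterior of agent~2 is a product of an $x$-factor and the $z$-factor $\omega^m=e^{\langle z,m\rangle}\omega/Z_\omega(m)$. If its current $z$-factor is $\zeta$, with mean $\bar z$, then the potential is
\begin{equation}\label{eq:full}
F=F_c(p)+D(\zeta\Vert\omega)-\langle\bar z,m\rangle\ge F_c(p)-\log Z_\omega(m),
\end{equation}
with equality for $\zeta=\omega^m$. Note that $|\log Z_\omega(m)|\le\kappa$. The $x$-factor of the posterior of agent $i$ is the density $b_i\propto e^{-\varphi_i}$, where
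\[
\varphi_i(x)=-\beta\sum_{j\ne i}Hp_j(x)-\mathbf 1_{i=1}\langle\bar z,x\rangle .
\]

Suppose that $p\in U$ and $F\le2\kappa$. Then $F_c(p)\le3\kappa$. Since $H1=0$, \eqref{eq:quartic} gives $\|Hp_j\|_\infty\le\|p_j-1\|_2\le C\kappa^{1/4}$, with $C$ independent of $\kappa$ and $\omega$. Fix $\kappa\le\rho$ so small that this forces $\|b_i-1\|_\infty\le\rho$. Then every update preserves the two conditions $p\in U$ and $F\le2\kappa$.

Let $\Phi(p)=F_c(p)-\log Z_0(m)$. The set $U$ is weakly compact in $L^2(\sigma)^N$. The entropy terms are weakly lower semicontinuous on $U$, and the other terms are weakly continuous there because $H$ is compact. So $\Phi$ has a minimizer $q$ on $U$.

Consider the profile with every density equal to $1+d\langle m,x\rangle$, for small $m\ne0$. Its quadratic terms in $F_c$ cancel, so $F_c=O(|m|^3)$, whereas $\log Z_0(m)\ge c|m|^2$. Hence $\Phi(q)<0$. As $F_c\ge0$ on $U$, the mean $v$ of $q_1$ is nonzero. Also $F_c(q)\le\kappa$.

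For any $\omega$, we start at $q$ with $z$-factor $\omega^v$. This start has $F\le2\kappa$, so all iterates stay in $U$. Theorem~\ref{thm:gauge} applies with $\alpha=\beta+\kappa$ and $\alpha'=2\rho+2\kappa$. The run is therefore a BRNE run in $\mathcal G(N,R)$. Agent~2 moves after agent~1, so equality holds in \eqref{eq:full} at every $p^{[k]}$.

\emph{Step 3: The valley.}
Choose smooth coordinates $(y_1,\dots,y_{d-1},t)$ that map a neighborhood of $v$ in $\{0<|m|<1\}$ diffeomorphically onto $(-6,6)^d$. We require that $v$ maps to the origin and that $t$ is a constant multiple of $|m|-|v|$. Define
\[
w_n=t^2+\sum_{l=1}^{d-2}\big(y_{l+1}-\sin(ny_l)\big)^2+\frac{(y_1-2)^2}{100}.
\]
Let $\phi$ be a fixed smooth cutoff with values in $[0,1]$, compactly supported in the chart and equal to one on $[-5,5]^d$. Put $W_n=\phi w_n+1-\phi\ge0$. Then $\|W_n\|_{C^j}\le C_jn^j$ and $W_n(v)=1/25$.

Wherever $W_n\le1/16$, we have $\phi>0$ and $w_n\le1/16$. Such a point has coordinates in $(-5,5)^d$, so $W_n=w_n$ near it. It also satisfies
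\begin{equation}\label{eq:tube}
|y_{l+1}-\sin(ny_l)|\le1/4\qquad(1\le l\le d-2).
\end{equation}

Let $n$ be large and $0<\tau\le\exp(-n^{1+3\gamma})$, and take $\omega$ from Theorem~\ref{thm:program}. Along the run,
\[
F(p^{[k]})=\Phi(p^{[k]})+\tau\widetilde W(m^{[k]})+\mathrm{const},\qquad\Phi(p^{[k]})\ge\Phi(p^{[0]}).
\]
Since $F$ decreases, $\widetilde W(m^{[k]})\le\widetilde W(v)$. For large $n$, it follows that $W_n(m^{[k]})\le1/16$ for all $k$, and that the total decrease of $F$ is at most $\tau$. The coordinates are Lipschitz on the compact preimage of $[-5,5]^d$. Thus \eqref{eq:descent} and Pinsker's inequality give
\begin{equation}\label{eq:budget}
\sum_{k\ge1}|y^{[k]}-y^{[k-1]}|^2\le C\sum_{k\ge1}\|p_1^{[k]}-p_1^{[k-1]}\|_1^2\le C\tau .
\end{equation}
Let $k_*\le\infty$ be the first index with $y_1^{[k]}>1$.

\emph{Step 4: The gap stays large before $k_*$.}
Fix $k<k_*$ and omit it from the notation. Let $X$ be a skew-symmetric matrix of operator norm one, and let $\partial_X$ denote differentiation along the rotations $e^{\theta X}$.

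The symmetric difference of two hemispheres has measure equal to the angle between their poles divided by $\pi$. Since $p_j\le2$, the functions $Hp_j$ and $\varphi_i$ are Lipschitz with bounded constants. We may therefore differentiate under the integral sign. Rotation invariance of $\sigma$ and of the kernel of $H$ gives
\[
\int(\partial_X\varphi_i)\,b_i\,d\sigma=0,
\qquad
\int(\partial_XHp_j)\,p_i\,d\sigma+\int(\partial_XHp_i)\,p_j\,d\sigma=0 .
\]
Consequently
\[
\sum_i\int(\partial_X\varphi_i)(p_i-b_i)\,d\sigma=-\langle\bar z,Xm\rangle=\tau\langle\nabla\widetilde W(m),Xm\rangle .
\]
The last equality holds because $\bar z=\nabla\log Z_\omega(m)$ and $Z_0$ is radial. By Pinsker's inequality,
\begin{equation}\label{eq:torque}
\tau\,|\langle\nabla\widetilde W(m),Xm\rangle|\le C\sqrt{\Gap}.
\end{equation}

Consider the direction given by $\dot t=0$, $\dot y_1=1$ and $\dot y_{l+1}=n\cos(ny_l)\,\dot y_l$. It is tangent to the centered sphere through $m$ and has length at most $Cn^{d-2}$. The derivative of $W_n$ in this direction is $(y_1-2)/50\le-1/50$. So the tangential gradient of $W_n$ has norm at least $cn^{2-d}$, and for large $n$ the same holds for $\widetilde W$. Every tangent vector of length $|m|$ has the form $Xm$, and $|m|$ is bounded below along the run. Therefore \eqref{eq:torque} gives
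\begin{equation}\label{eq:gaplow}
\Gap(p^{[k]})\ge c_1\tau^2n^{-2(d-2)}\qquad\text{for }k<k_* .
\end{equation}

\emph{Step 5: The index $k_*$ is large.}
We may assume that $k_*<\infty$. Call a time interval a \emph{passage} of $y_l$ if the values of $y_l$ at its two ends differ by at least one. Thus $[0,k_*]$ is a passage of $y_1$. By \eqref{eq:budget}, each iteration moves $y$ by at most $1/(10n)$ when $n$ is large.

During a passage of $y_l$, with $l\le d-2$, this coordinate crosses at least $n/\pi-1$ consecutive points of the form $(\pi/2+j\pi)/n$. At the first time it reaches or passes each of them, it is within $1/(10n)$ of that point. At these times, $\sin(ny_l)$ is alternately at least $3/4$ and at most $-3/4$. By \eqref{eq:tube}, $y_{l+1}$ is alternately at least $1/2$ and at most $-1/2$. So each passage of $y_l$ contains at least $n/\pi-2\ge n/4$ nonoverlapping passages of $y_{l+1}$.

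By induction, $y_{d-1}$ travels a total distance of at least $(n/4)^{d-2}$ up to time $k_*$. The Cauchy--Schwarz inequality and \eqref{eq:budget} give
\begin{equation}\label{eq:timelow}
k_*\ge c\,n^{2(d-2)}/\tau .
\end{equation}

Finally, choose
\[
n=\big\lfloor(\log\tfrac1\epsilon)^{1/(1+4\gamma)}\big\rfloor,\qquad\tau=n^{d-2}\sqrt{2\epsilon/c_1}.
\]
Since $\epsilon\le\exp(-n^{1+4\gamma})$, we have $\tau\le\exp(-n^{1+3\gamma})$ for small $\epsilon$. By \eqref{eq:gaplow}, the gap is at least $2\epsilon$ before $k_*$. By \eqref{eq:timelow}, $k_*\ge c\,\epsilon^{-1/2}n^{d-2}$.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:chain}}

\begin{proof}
We use the game of Section~\ref{sec:chain}. Angles with the same owner do not interact, so every posterior is a product over angles. In this proof, $p_l$ denotes the law of $\theta_l$. The potential is $F=F_0-\tau\E\sin\theta_1$, where
\[
F_0(p)=\sum_{l=0}^nD(p_l\Vert\sigma)+\beta\sum_{l=0}^{n-1}e_l,\qquad e_l=\E[1-\cos(\theta_{l+1}-2\theta_l)].
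\]
Every term of $F_0$ is invariant under the simultaneous rotations $\theta_l\mapsto\theta_l+2^lt$.

\emph{Step 1: Near a minimum, the angles are locked.}
Suppose that $F_0(p)\le\inf F_0+1$, and fix $l<n$. Choose $\alpha$ to maximize $\E\cos(\alpha-2\theta_{l-1})$, or arbitrarily if $l=0$. Replace $p_l$ and $p_{l+1}$ by the uniform laws on arcs of half-length $1/\beta$ centered at $\alpha$ and $2\alpha$. Each has divergence $\log(\pi\beta)$ from $\sigma$. If $l+2\le n$, apply one of the above rotations to the angles $\theta_{l+2},\dots,\theta_n$ only, so that $\E\cos(\theta_{l+2}-4\alpha)=|\E e^{\ii\theta_{l+2}}|$.

Before this change, independence gives $e_{l-1}\ge1-|\E e^{2\ii\theta_{l-1}}|$ and $e_{l+1}\ge1-|\E e^{\ii\theta_{l+2}}|$, whenever these terms exist. Since cosine is $1$-Lipschitz, the change raises $\beta e_{l-1}$ by at most $1$ and $\beta e_{l+1}$ by at most $2$. The new value of $\beta e_l$ is at most $3$. The new profile has $F_0\ge\inf F_0$, so the original profile satisfies
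\[
e_l\le\frac{7+2\log(\pi\beta)}\beta\le10^{-4}.
\]

For $l\ge1$, put $a_l=\E e^{\ii\theta_l}$ and $\phi_l=\arg a_l$. Independence gives $|a_l|\ge1-e_{l-1}\ge1-10^{-4}$. The random variables $e^{\ii\theta_l}-e^{\ii\phi_l}$ and $e^{\ii\theta_{l+1}}-e^{2\ii\theta_l}$ thus have $L^2$ norm at most $\sqrt2/100$. The triangle inequality gives $|e^{\ii\phi_{l+1}}-e^{2\ii\phi_l}|\le4\sqrt2/100$, and so
\begin{equation}\label{eq:lock}
\operatorname{dist}(\phi_{l+1}-2\phi_l,\,2\pi\mathbb Z)\le1/10\qquad(1\le l<n).
\end{equation}

\emph{Step 2: The starting profile.}
Choose $q$ with $F_0(q)\le\inf F_0+\tau$. After minimizing $F_0$ over each factor in turn, we may assume that $|\log(dq_l/d\sigma)|\le4\beta$. After a rotation, we may assume that $\phi_1=0$.

Let $R_0=26\beta$ and $J=\lfloor R/R_0\rfloor$. Each agent owns at most $J$ angles. The pair costs are bounded by $4\beta J+1$, and the initial log-densities by $4\beta J$. Since $12\beta J+1\le R/2$, Theorem~\ref{thm:gauge} makes the run from $q$ a BRNE run in $\mathcal G(N,R)$.

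We have $F(q)\le\inf F_0+2\tau$ and $F\ge F_0-\tau$. So $F_0\le\inf F_0+3\tau$ along the run, and Step~1 applies to every iterate. Moreover, the total decrease of $F$ is at most $3\tau$.

\emph{Step 3: Turning $\phi_1$ takes many iterations.}
Lift each sequence $\phi_l^{[k]}$ to $\mathbb R$ with the smallest possible increments, starting from $\phi_1^{[0]}=0$. Then
\[
|\phi_l^{[k]}-\phi_l^{[k-1]}|\le2|a_l^{[k]}-a_l^{[k-1]}|\le2\|p_l^{[k]}-p_l^{[k-1]}\|_1 .
\]
The KL divergence is additive over products, so \eqref{eq:descent} and Pinsker's inequality give
\begin{equation}\label{eq:budget2}
\sum_{k\ge1}\sum_{l=1}^n|\phi_l^{[k]}-\phi_l^{[k-1]}|^2\le24\tau .
\end{equation}
Every increment is thus smaller than $1/10$. By \eqref{eq:lock}, the multiple of $2\pi$ nearest to $\phi_{l+1}^{[k]}-2\phi_l^{[k]}$ does not depend on $k$.

Let $k_*$ be the first index with $|\phi_1^{[k]}|>1$. If it is finite, put $\Delta_l=|\phi_l^{[k_*]}-\phi_l^{[0]}|$. Then $\Delta_1>1$ and $\Delta_{l+1}\ge2\Delta_l-1/5$, so $\Delta_n\ge\frac45\,2^{n-1}$. The Cauchy--Schwarz inequality and \eqref{eq:budget2} give $k_*\ge c\,4^n/\tau$.

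\emph{Step 4: The gap stays large before $k_*$.}
Fix $k<k_*$. Let $u_l(\theta)$ be the expectation, given $\theta_l=\theta$, of the sum of the costs that involve $\theta_l$. The posterior factor of this angle is $b_l\propto e^{-u_l}\sigma$. We have $|u_l'|\le3\beta+1$ and $\int u_l'\,db_l=0$. In the sum $\sum_l2^l\int u_l'\,dp_l$, the two contributions of each cosine cost cancel. Hence
\[
\sum_{l=0}^n2^l\int u_l'\,d(p_l-b_l)=-2\tau\,\E\cos\theta_1=-2\tau|a_1|\cos\phi_1\le-\tau .
\]
Since $D(p_l\Vert b_l)\le\Gap$, Pinsker's inequality gives $\tau\le2^{n+1}(3\beta+1)\sqrt{2\Gap}$. This is the claimed bound on the gap.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:main}}

\begin{proof}
By Theorem~\ref{thm:step}, an index $k\ge1$ with $\Gap(p^{[k]})>\epsilon$ has $\ell_k>\delta_0$, where $\delta_0=\sqrt{2\epsilon}/L$.

(a) For $\delta>0$, let $I_\delta=\{k\ge1:\delta<\ell_k\le2\delta\}$. This set is empty for $\delta\ge2$. By Theorem~\ref{thm:step}, the values $f(p^{[k]})$ with $k\in I_\delta$ lie in $V(4L\delta)$, and any two of them differ by more than $\delta^2/2$. An interval of length $8L\delta$ contains at most $1+16L/\delta$ of them. Theorem~\ref{thm:values} therefore gives
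\[
|I_\delta|\le C\,\delta^{-1}\big(\log(e+1/\delta)\big)^{\lfloor L^2/4\rfloor},
\]
where $C$ depends only on $L$. Summing over $\delta=2^j\delta_0$ for $j\ge0$, and adding one for $k=0$, proves (a).

(b) Since $\lambda_2=2/\pi$, the first claim is Theorem~\ref{thm:sphere} with $d=2$. For a standard Gaussian vector $g$ in $\mathbb R^d$, we have
\[
\sqrt{2/\pi}=\E|g_1|=\lambda_d\,\E|g|<\lambda_d\sqrt d .
\]
Thus $d=\lfloor L^2/(2\pi)\rfloor$ satisfies $L\lambda_d>2$. Theorem~\ref{thm:sphere}, with its parameter $\gamma$ taken small enough, gives the second claim.

(c) We have $f\ge0$ and $f(p^{[0]})\le L/2$, so Theorem~\ref{thm:step} gives $\sum_k\ell_k^2\le L$. At most $L/\delta_0^2=L^3/(2\epsilon)$ indices have $\ell_k>\delta_0$, which proves the upper bound.

For the lower bound, apply Theorem~\ref{thm:chain} with $\tau=C_22^n\sqrt\epsilon$. Here $C_2$ is an absolute constant, large enough that the stated gap exceeds $\epsilon$. Take the largest $n\le N\lfloor R/R_0\rfloor-1$ for which $\tau\le10^{-4}$. We have $n\ge1$ when $R\ge R_0$ and $\epsilon$ is below an absolute constant. The gap then exceeds $\epsilon$ for all $k<c\,2^n\epsilon^{-1/2}$. By maximality, either $2^n\ge c\,\epsilon^{-1/2}$, or $n=N\lfloor R/R_0\rfloor-1\ge L/(2R_0)-1$. In both cases the lower bound follows.
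\end{proof}

\end{document}
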